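# On H-Valued Stochastic Approximation under a Lyapunov Condition: A Fredholm Criterion for the Existence of a Convergent Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear operator $f$ on an infinite-dimensional separable Hilbert space, uniformly continuous on bounded sets, is observed with an additive error $\xi$. The error satisfies $a(t)\int_0^t\xi\to0$ for a known gain $a$. The operator has a zero $\theta$ and an unknown coercive $C^2$ Lyapunov functional $V$, with $\langle V',f\rangle>0$ away from $\theta$. Ali and Elnagar [1] stated that the truncated Robbins–Monro process then converges to $\theta$. We show that this is false, and we determine when any procedure can succeed.

Consider all such problems for which the Hessian $V''(\theta)$ belongs to a prescribed nonempty set of nonnegative operators. A procedure that converges on this whole class exists if and only if every operator in the set is Fredholm and $\limsup_{t\to\infty}t\,a(t)=\infty$. Under these conditions one procedure converges in norm with probability one, without convexity, monotonicity or a uniform drift condition. Otherwise no measurable procedure converges on the whole class, even weakly. We also prove that, even with exact data, no measurable procedure finds the minimizer of every coercive quartic polynomial having a single critical point.

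## 1. Formulation of the problem

Throughout, $H$ is a real separable Hilbert space of infinite dimension. An unknown continuous operator $f:H\to H$ has a single zero $\theta$. An experimenter who applies the trial point $x$ at time $t$ observes $f(x)-\xi(t)$. The continuous version of the Robbins–Monro process [2] is

$$\frac{dx(t)}{dt}=-a(t)f(x(t))+a(t)\xi(t),\qquad x(0)=x^*. \tag{1.1}$$

With randomly varying truncations, the process is returned to $x^*$ whenever its norm exceeds the current bound, and the bound is then enlarged.

Chen and Zhu [3] introduced this device in finite dimension. There the existence of a Lyapunov function, which need not be known, is enough to locate $\theta$. Yin and Zhu [4] studied the discrete process in $H$, and Ali and Elnagar [1] the continuous one. We ask whether an unknown Lyapunov functional is enough to locate $\theta$ in $H$, by (1.1) or by any other method.

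Fix a dense sequence of distinct points $z_1,z_2,\dots$ in $H$, and put

$$Y_i(t)=\int_0^t\big(f(z_i)-\xi(s)\big)\,ds .$$

A *procedure* is a family of estimates

$$\hat\theta(t)=\Phi_t\big((Y_i|_{[0,t]})_{i\ge1},\ \zeta\big). \tag{1.2}$$

Here each $\Phi_t:C([0,t];H)^{\mathbb N}\times[0,1]\to H$ is Borel, and $\zeta$ is uniform on $[0,1]$ and independent of $\xi$. The procedure *converges strongly* if $\|\hat\theta(t)-\theta\|\to0$ with probability one. It *converges weakly* if $\langle\hat\theta(t)-\theta,u\rangle\to0$ in probability for every $u\in H$.

**Remark 1.** By continuity of $f$, the $Y_i$ determine the observations at every trial point. Thus (1.2) covers every rule, adaptive or randomized, whose output is obtained measurably from past observations. Our negative results hold in this generality. The procedure of our positive result uses only one trial point at a time, on a schedule fixed in advance.

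The answer to our question is Theorem 5. It depends on the gain and on whether $0$ belongs to the essential spectrum of the Hessian of the Lyapunov functional at $\theta$.

**Remark 2 (earlier work).** Recent convergence theorems in infinite dimension assume a contraction toward the root [5, 6]. Others use nonexpansiveness or Fejér monotonicity in a given metric [7–9], with a regularity condition when rates are wanted [10]. Theorem 1 below uses no such structure.

On the negative side, Neumann [11] showed that finding a fixed point of a nonexpansive self-map of the Hilbert ball is exactly as hard as taking one limit. Noncomputability results for optimizers, such as [12], exclude algorithms with error control but allow convergent iterations. Theorems 2 and 3 exclude convergence itself, and iterated limits as well. We know of no earlier criterion of the kind given in Theorem 5. Borrowed techniques are credited where they are used.

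## 2. Assumptions

The first four assumptions are those of [1]. Derivatives are Fréchet derivatives, and $V'$ is identified with the gradient.

**A1.** The gain $a$ is positive and continuous on $[0,\infty)$, $a(t)\to0$, $\int_0^\infty a=\infty$, and $|a'(t)/a(t)|=O(a(t))$.

**A2.** The paths of $\xi$ are locally integrable, and $a(t)\int_0^t\xi(s)\,ds\to0$ with probability one.

**A3.** The operator $f$ is bounded and uniformly continuous on bounded sets, and $f(\theta)=0$.

**A4.** There is a $C^2$ functional $V:H\to\mathbb R$, bounded on bounded sets, such that $V(\theta)=0$, $V(x)\to\infty$ as $\|x\|\to\infty$, and

$$V(x)>0,\qquad \langle V'(x),f(x)\rangle>0\qquad (x\ne\theta). \tag{2.1}$$

Since $\theta$ minimizes $V$, the operator $V''(\theta)$ is *nonnegative*, by which we mean bounded, self-adjoint and positive semidefinite. We shall need two further conditions.

**A5.** The operator $V''(\theta)$ is Fredholm: its kernel is finite-dimensional and its range is closed.

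**A6.** $\limsup_{t\to\infty}t\,a(t)=\infty$.

**Remark 3.** The gain $a(t)=(1+t)^{-\kappa}$ satisfies A1 for $0<\kappa\le1$, and A6 for $\kappa<1$. Suppose $\xi$ is constant on unit intervals, with values forming a martingale difference sequence with bounded second moments. Then A2 holds with $\kappa=2/3$, so A6 is no restriction for such errors.

**Example 1.** A5 holds if $V(x)\ge c\|x-\theta\|^2$ near $\theta$ for some $c>0$. More generally, it holds if $V''(\theta)$ is the sum of an invertible operator and a compact one. In finite dimension it would be automatic. It does not require $f$ to be differentiable at $\theta$, and it allows $f'(\theta)=0$.

**Example 2.** The truncated process (1.1) can fail under A1–A6, with $\xi=0$ and $V(x)=\|x\|^2$.

Let $H=\mathbb R\oplus L^2((0,1);\mathbb C)$, regarded as a real space. Let $(b_k)_{k\ge1}$ be a complex orthonormal basis of the second factor, and put

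$$(Jy)(u)=iu\,y(u),\qquad \gamma(y)=\sum_k2^{-k}\Big|\int_0^1y\,\overline{b_k}\Big|^2,$$

$$f(s,y)=\Big(s\max\{0,1-14\|y\|^2\},\ \ Jy+\gamma(y)y\Big).$$

The operator $J$ is skew, and $\gamma(y)>0$ for $y\neq 0$. Hence $\langle x,f(x)\rangle>0$ for $x\ne0$, and A3–A5 hold with $\theta=0$.

Start at $x^*=(1,\mathbf 1)$ and use the time $\tau=\int_0^ta$. The second component of the solution is $\rho(\tau)e^{-\tau J}\mathbf 1$. By Plancherel's theorem,

$$1\le\rho(\tau)^{-2}=1+2\int_0^\tau\gamma(e^{-vJ}\mathbf 1)\,dv\le1+4\pi<14 .$$

The first component therefore stays equal to $1$. No truncation occurs if the bounds are at least $2$. By the Riemann–Lebesgue lemma, $x(t)$ tends weakly to $(1,0)\ne\theta$.

Thus Theorem 2 of [1] is false as stated. Its proof takes the infimum of $\langle V',f\rangle$ over an annulus to be positive, which can fail without compactness.

## 3. Main results

We first construct a procedure that converges under A5 and A6. We then show that neither condition can be weakened.

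**Lemma 3.1.** *Assume A2 and A6. There is a deterministic schedule of trial points, divided into finite stages $n=1,2,\dots$, in which stage $n$ produces estimates $F_{n,1},\dots,F_{n,n}$ such that, with probability one,*

$$\max_{i\le n}\|F_{n,i}-f(z_i)\|\le1/n\qquad\text{for all large }n. \tag{3.1}$$

**Proof.** By A6, choose $0<t_0<t_1<\cdots$ with $t_k\ge2t_{k-1}$ and $t_ka(t_k)\ge k+1$. Put $U(t)=\int_0^t\xi$. By A2, $\|U(t_k)\|/t_k=o(1/k)$ with probability one. The mean of $\xi$ over $[t_{k-1},t_k]$ thus has norm at most

$$2\|U(t_k)\|/t_k+\|U(t_{k-1})\|/t_{k-1}=o(1/k).$$

Group these intervals consecutively, giving $n$ of them to stage $n$. All of those have index $k\ge n$. On the $i$-th interval of stage $n$, apply $z_i$ and let $F_{n,i}$ be the mean observation. ∎

The procedure looks for small balls on which the data are compatible with some Lyapunov functional having an interior minimum. The finite test below is a variant of Afriat's inequalities [13]. Deciding in the limit by enumerating closed hypotheses is an idea found in Dembo and Peres [14].

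Let $P_m$ be the projection onto the first $m$ vectors of a fixed orthonormal basis, and put

$$R_m(x)=\|x\|^2-m\|P_mx\|^2 .$$

A *candidate* is a triple $(c,r,m)$, where $c\in\{z_1,z_2,\dots\}$, $r>0$ is rational and $m\in\mathbb N$. Its *ball* is the open ball $B(c,r)$.

The candidate is *accepted at stage $n$* if $c\in\{z_1,\dots,z_n\}$ and the following system has a solution $w_i\in\mathbb R$, $g_i\in H$. The indices range over those $i,j\le n$ for which $z_i,z_j\in B(c,r)$.

$$|w_i|\le m,\qquad\|g_i\|\le m,\qquad\|g_i-g_j\|\le m\|z_i-z_j\|, \tag{3.2}$$

$$w_j\ge w_i+\langle g_i,z_j-z_i\rangle+R_m(z_j-z_i), \tag{3.3}$$

$$w_i=0\ \text{ if }z_i=c,\qquad w_i\ge1/m\ \text{ if }\|z_i-c\|>r/2, \tag{3.4}$$

$$\langle g_i,F_{n,i}\rangle\ge-m/n. \tag{3.5}$$

**The procedure.** Enumerate the candidates once and for all. At the end of stage $n$:

1. List, in order, those of the first $n$ candidates that are accepted.
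2. Retain the longest initial part of this list whose balls have a common point.
3. Let $\theta_n$ be the first $z_i$ in the intersection of the retained balls. For an empty list, take $z_1$.

Set $\hat\theta(t)=\theta_n$ until the next stage ends, and $\hat\theta(t)=z_1$ before the first stage ends.

By weak compactness of closed balls, the data $(F_{n,i})_{i\le n}$ for which a given candidate is accepted form a closed subset of $H^n$. Hence this is a procedure in the sense of (1.2). It depends on the problem only through $a$.

**Lemma 3.2.** *Let $W$ be continuous and bounded below on a closed ball, and suppose that $W-R_m$ is convex there. Then every minimizing sequence of $W$ has a norm-convergent subsequence.*

**Proof.** Pass to a subsequence $(x_k)$ for which $P_mx_k$ converges. Convexity at the midpoint of $x_k$ and $x_l$ gives

$$\tfrac14R_m(x_k-x_l)\le\tfrac12\big(W(x_k)+W(x_l)\big)-\inf W .$$

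The right side and $\|P_m(x_k-x_l)\|$ tend to zero. Hence $(x_k)$ is Cauchy. ∎

**Lemma 3.3.** *Let $f$ be continuous, and assume A4 and (3.1). If a candidate is accepted at infinitely many stages, then its ball contains $\theta$.*

**Proof.** Let the candidate be $(c,r,m)$, with ball $B$. Choose a solution of (3.2)–(3.5) at each accepting stage. Along a diagonal subsequence, for every $i$ with $z_i\in B$, the numbers $w_i$ converge and the vectors $g_i$ converge weakly. We denote the limits by the same letters. They satisfy (3.2)–(3.4). By (3.1) and (3.5), they also satisfy $\langle g_i,f(z_i)\rangle\ge0$.

Using (3.3) in both orders, together with (3.2), we get

$$|w_j-w_i-\langle g_i,z_j-z_i\rangle|\le2m\|z_j-z_i\|^2 .$$

Therefore $z_i\mapsto w_i$ and $z_i\mapsto g_i$ extend to Lipschitz maps $W$ and $g$ on $\overline B$, and $W'=g$ in $B$. By continuity and (3.3), $W-R_m$ lies above its tangent planes, so it is convex. Moreover,

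$$\langle W',f\rangle\ge0\ \text{ in }B,\qquad W(c)=0,\qquad W(x)\ge1/m\ \text{ if }\|x-c\|>r/2. \tag{3.6}$$

We now compare $W$ with the true functional $V$. The function $W_k=W+V/k$ is continuous and bounded below on $\overline B$. Ekeland's variational principle [15] gives $x_k\in\overline B$ such that

$$W_k(x_k)\le\inf_{\overline B}W_k+k^{-2},\qquad W_k(x)\ge W_k(x_k)-k^{-2}\|x-x_k\|\quad(x\in\overline B).$$

Since $V\ge0$, we have $W(x_k)\le W(x)+V(x)/k+k^{-2}$ for every $x\in\overline B$. Thus $(x_k)$ is a minimizing sequence of $W$. By Lemma 3.2, a subsequence converges to a minimizer $\bar x$. By (3.6), $\|\bar x-c\|\le r/2$.

Along this subsequence $x_k$ is eventually an interior point, and so

$$\|W'(x_k)+V'(x_k)/k\|\le k^{-2}.$$

Take the inner product with $kf(x_k)$ and use (3.6). This gives

$$\langle V'(x_k),f(x_k)\rangle\le\|f(x_k)\|/k .$$

In the limit, $\langle V'(\bar x),f(\bar x)\rangle\le0$. By (2.1), $\bar x=\theta$. ∎

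**Lemma 3.4.** *Assume A4, A5 and (3.1). For every $\varepsilon>0$, some candidate with $r<\varepsilon$ is accepted at all large stages.*

**Proof.** Let $\Pi$ be the projection onto the kernel of $V''(\theta)$. By A5, after multiplying $V$ by a positive constant we may assume that $V''(\theta)\ge8(I-\Pi)$.

Since $\Pi$ has finite rank, $\|\Pi(I-P_N)\|\le\frac12$ for some $N$. Then $\|\Pi h\|^2\le2\|P_Nh\|^2+\frac12\|h\|^2$, and hence

$$\langle V''(\theta)h,h\rangle\ge4\|h\|^2-16\|P_Nh\|^2 .$$

Choose $\rho>0$ so that $\|V''(x)-V''(\theta)\|\le2$ on $\overline B(\theta,\rho)$. For $m\ge\max(N,8)$ and $x,x'$ in this ball, Taylor's formula gives

$$V(x')\ge V(x)+\langle V'(x),x'-x\rangle+R_m(x'-x). \tag{3.7}$$

Fix a positive rational $r<\min(\varepsilon,\rho/2)$. By (3.7), Lemma 3.2 applies to $V$, whose only minimizer is $\theta$. Therefore

$$\delta=\inf\{V(x):r/4\le\|x-\theta\|\le\rho\}>0 .$$

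Choose $c$ among the $z_i$ with $\|c-\theta\|<r/4$ and $V(c)<\delta/2$. Then $B(c,r)\subset B(\theta,\rho)$. Put

$$w_i=V(z_i)-V(c),\qquad g_i=V'(z_i).$$

For one sufficiently large $m$, these satisfy (3.2)–(3.4) at every stage. Since $\langle V',f\rangle\ge0$, they satisfy (3.5) whenever the inequality in (3.1) holds. ∎

**Theorem 1.** *Assume A6. The procedure above converges strongly for every continuous $f$ satisfying A4 and A5, and every error satisfying A2.*

**Proof.** Fix a path on which (3.1) holds, and let $\varepsilon>0$. Suppose that the candidate given by Lemma 3.4 is the $k$-th.

For large $n$, each of the first $k$ candidates that is accepted at stage $n$ is accepted infinitely often. By Lemma 3.3 their balls all contain $\theta$, so all of these candidates are retained. The $k$-th candidate is among them. Its ball therefore contains both $\theta_n$ and $\theta$, and $\|\theta_n-\theta\|<2\varepsilon$. ∎

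We turn to necessity. A *polynomial* means a finite sum of bounded multilinear maps restricted to the diagonal. Polynomials are smooth, and they are Lipschitz on bounded sets.

The next lemma removes unwanted critical points. The use of a quartic polynomial built on an operator without eigenvalues goes back to Shkarin's counterexample to Rolle's theorem [16]. We need a version with a parameter and a prescribed quadratic part.

**Lemma 3.5.** *Let $E$ be a Hilbert space, and let $\mu_n\ge0$ be summable. For $q\in E$ and $y=(y_n)_{n\ge1}\in\ell^2(E)$, put $v=y-(q/2,0,0,\dots)$ and*

$$G(y,q)=(\|y\|^2-\|q\|^2)^2+\|q\|^4+\|q\|^2\sum_{n\ge1}\|v_{n+1}-v_n\|^2+\sum_{n\ge1}\mu_n\|v_n\|^2. \tag{3.8}$$

*Then $G(y,q)\ge\max(\frac12\|y\|^4,\|q\|^4)$. Moreover, $\nabla_yG(y,q)=0$ only if $y=0$ and $q=0$.*

**Proof.** The lower bound follows from $(s-t)^2+t^2\ge s^2/2$.

Write $K(v)$ for the sum of the last two terms of (3.8), a nonnegative quadratic form in $v$. Put $\lambda=2(\|y\|^2-\|q\|^2)$. Suppose that $(y,q)\ne0$ and

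$$\nabla_yG=2\lambda y+K'(v)=0. \tag{3.9}$$

*Case $\|y\|\ge\|q\|$.* Here $\lambda\ge0$ and $\langle y,v\rangle\ge\frac12\|y\|^2>0$. The inner product of (3.9) with $v$ gives $\lambda\langle y,v\rangle+K(v)=0$. Thus $\lambda=0$ and $K(v)=0$. The first equality gives $q\ne0$, and the second then shows that the sequence $v$ is constant. Since $v\in\ell^2(E)$, we get $v=0$. This contradicts $\langle y,v\rangle>0$.

*Case $\|y\|<\|q\|$.* Put $\beta=2\|y\|^2/\|q\|^2\in[0,2)$. The coordinates $n\ge2$ of (3.9) read

$$v_{n-1}=\beta v_n-v_{n+1}+\mu_n\|q\|^{-2}v_n .$$

The formula $N(b,b')^2=\|b\|^2-\beta\langle b,b'\rangle+\|b'\|^2$ defines an equivalent norm on $E\times E$, and $N(\beta b-b',b)=N(b,b')$. Hence, for a constant $C$ independent of $n$,

$$N(v_{n-1},v_n)\le(1+C\mu_n)\,N(v_n,v_{n+1})\qquad(n\ge2).$$

The product $\prod(1+C\mu_n)$ is finite, and $N(v_n,v_{n+1})\to0$. Therefore $v=0$. Now (3.9) gives $\lambda q=0$, although $\lambda<0$ and $q\ne0$. ∎

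We shall use two facts from descriptive set theory [17, Theorems 13.7 and 22.4].

- **(D1)** Every Borel subset of $[0,1]$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous bijection.
- **(D2)** For every countable ordinal $\eta\ge1$, some Borel subset of $[0,1]$ is not in the Borel class $\Sigma^0_\eta$.

Let $X$ be the space $\ell^2$ indexed by the finite sequences $\sigma$ of positive integers, including the empty sequence. Write $|\sigma|$ for the length of $\sigma$. Write $\sigma\perp\tau$ if neither sequence is an initial part of the other.

**Lemma 3.6.** *There are a separable Hilbert space $E_0$ and a vector $u\in X$ with the following property. For every Borel set $A\subset[0,1]$ there are quadratic polynomials $Q_p:X\to E_0$, $p\in[0,1]$, such that:*

1. *$Q_p(x)$ and $Q_p'(x)$ are continuous in $p$ for each $x$;*
2. *$\|Q_p(x)\|\ge\|x\|^2-4/3$;*
3. *$Q_p$ has exactly one zero $x^p$, and $\langle x^p,u\rangle=\mathbf 1_A(p)$.*

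**Proof.** Apply (D1) to $A$ and to its complement, and prefix the resulting sequences by $1$ and by $2$ respectively. We obtain a closed set $F\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:F\to[0,1]$ such that $\pi(\alpha)\in A$ exactly when $\alpha_1=1$.

Let $\omega_\sigma(p)$ be the distance from $p$ to the set $\{\pi(\alpha):\alpha\in F\text{ begins with }\sigma\}$. If this set is empty, put $\omega_\sigma=1$. Each $\omega_\sigma$ is $1$-Lipschitz with values in $[0,1]$. Write $\alpha|n$ for the first $n$ terms of $\alpha$. Since $F$ is closed and $\pi$ is continuous,

$$\omega_{\alpha|n}(p)=0\text{ for all }n\iff\alpha\in F\text{ and }\pi(\alpha)=p. \tag{3.10}$$

Define

$$Q_p(x)=\Big(\|x\|^2-\tfrac43,\ \ \big(x_\sigma(x_\sigma-2^{-|\sigma|})\big)_\sigma,\ \ (x_\sigma x_\tau)_{\sigma\perp\tau},\ \ \big(\omega_\sigma(p)x_\sigma\big)_\sigma\Big).$$

This is a quadratic polynomial with values in the direct sum $E_0$ of $\mathbb R$ and three $\ell^2$ spaces. Properties 1 and 2 are immediate.

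The second and third components vanish exactly when the support of $x$ is a chain and $x_\sigma=2^{-|\sigma|}$ on it. Since $\sum_{n\ge0}4^{-n}=4/3$, the first component then vanishes exactly when the chain contains a sequence of every length. Such a chain is $\{\alpha|n:n\ge0\}$ for some $\alpha\in\mathbb N^{\mathbb N}$. By (3.10), the last component then vanishes exactly when $\alpha=\pi^{-1}(p)$.

This proves property 3, with $u$ equal to twice the basis vector indexed by the one-term sequence $(1)$. ∎

The next argument is of the type used to prove Borel inseparability (cf. Becker [18]).

**Lemma 3.7.** *Let $\mathcal G$ be a class of continuous operators on $H$, each with a single zero, and let $u\in H$. Suppose that for every Borel set $A\subset[0,1]$ there are operators $f_p\in\mathcal G$, $p\in[0,1]$, with zeros $\theta^p$, such that $p\mapsto f_p(x)$ is continuous for each $x$ and $\langle\theta^p,u\rangle=\mathbf 1_A(p)$. Then no procedure converges weakly for all $f\in\mathcal G$, even with $\xi=0$.*

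**Proof.** Fix a procedure. For $b=(b_i)\in H^{\mathbb N}$, let $\psi_n(b)$ be the probability that $\langle\hat\theta(n),u\rangle>\frac12$ when $Y_i(t)=tb_i$ for all $i$. By Fubini's theorem, $\psi_n$ is Borel. The set

$$\mathcal C=\{b:\psi_n(b)\to1\}$$

is therefore Borel, and it belongs to $\Sigma^0_\eta$ for some countable $\eta$.

By (D2), choose a Borel set $A\notin\Sigma^0_\eta$, and take the corresponding family $f_p$. If the procedure converged weakly for every $f_p$, then $A$ would be the preimage of $\mathcal C$ under the continuous map $p\mapsto(f_p(z_i))_i$. Continuous preimages preserve the class $\Sigma_\eta^0$, so this is impossible. ∎

**Theorem 2.** *Consider the operators $f=V'$, where $V$ is a polynomial of degree four on $H$, $V(x)\to\infty$ as $\|x\|\to\infty$, and $V$ has exactly one critical point $\theta$, at which it attains its minimum value $0$. These operators satisfy A3 and A4. No procedure converges weakly for all of them, even with $\xi=0$.*

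**Proof.** A3 and A4 follow from the hypotheses, since $\langle V',f\rangle=\|V'\|^2$.

Identify $H$ with $X\oplus E_0\oplus\ell^2(E_0)$. Take $G$ from Lemma 3.5, with $E=E_0$ and all $\mu_n=0$. Given a Borel set $A$, put

$$V_p(x,q,y)=\|q-Q_p(x)\|^2+G(y,q).$$

This is a nonnegative quartic polynomial, and it vanishes at $\theta^p=(x^p,0,0)$. On a sublevel set, $y$ and $q$ are bounded by Lemma 3.5. Hence $Q_p(x)$ is bounded there, and so is $x$. Thus $V_p$ tends to infinity at infinity.

At a critical point $\nabla_yG=0$, so $y=0$ and $q=0$. Since $G$ is homogeneous of degree four, we then have $\nabla_qV_p=-2Q_p(x)$. Hence $x=x^p$, and $\theta^p$ is the only critical point.

By Lemma 3.6, the operators $f_p=V_p'$ satisfy the hypotheses of Lemma 3.7. ∎

**Remark 4.** The degree four is the least possible. A polynomial of degree at most three that tends to infinity at infinity is quadratic with invertible Hessian, so Theorem 1 applies to it.

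**Theorem 3.** *Let $S$ be a nonnegative operator that is not Fredholm. Even with $\xi=0$, no procedure converges weakly throughout either of the following classes of operators satisfying A3 and A4:*

*(a) the operators $f=V'$, where $V$ is a polynomial and $V''(\theta)=S$;*

*(b) the polynomial operators $f$ that have a polynomial Lyapunov functional $V$ with $V''(\theta)=S$ and $V(x)\ge c\|x-\theta\|^4$ on $H$ for some $c>0$.*

**Proof.** We first reduce to a diagonal operator. Put $d(0)=0$ and $d(\lambda)=2^{\lfloor\log_2\lambda\rfloor}$ for $\lambda>0$. The operator $D=d(S)$ has an orthonormal basis of eigenvectors. By the spectral theorem,

$$S=TDT\quad\text{for a self-adjoint }T\text{ with }I\le T\le\sqrt2\,I. \tag{3.11}$$

Suppose that $(f,V)$ satisfies A3 and A4, with zero $\theta$ and Hessian $D$. Then $(T^{-1}f(T\,\cdot),\,V(T\,\cdot))$ satisfies them with zero $T^{-1}\theta$ and Hessian $S$. In case (a) we use the gradient of $V(T\,\cdot)$ as the new operator instead. The hypotheses of Lemma 3.7 are preserved, with $Tu$ in place of $u$. We may therefore assume that $S=D$.

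Since $D$ is not Fredholm, for every $\varepsilon>0$ infinitely many of its basis vectors have eigenvalue less than $\varepsilon$. Choose distinct basis vectors as follows:

- for each finite sequence $\sigma$, one with eigenvalue $d_\sigma\le4^{-|\sigma|}$;
- for each $n\ge1$, one with eigenvalue $2\mu_n\le2^{-n}$.

This identifies $H$ with $X\oplus\ell^2\oplus Z$, where $Z$ is the closed span of the remaining basis vectors.

Take $G$ from Lemma 3.5, with $E=\mathbb R$ and these $\mu_n$. Given a Borel set $A$, put

$$\Lambda(x)=\frac12\sum_\sigma4^{|\sigma|}d_\sigma\,x_\sigma^2\,(x_\sigma-2^{-|\sigma|})^2,$$

$$V_p(x,y,w)=\Lambda(x)+G\big(y,\|Q_p(x)\|^2\big)+\tfrac12\langle Dw,w\rangle+\|w\|^4 .$$

Because $4^{|\sigma|}d_\sigma\le1$, these are polynomials. By Lemmas 3.5 and 3.6, $V_p$ is nonnegative, tends to infinity at infinity, and vanishes exactly at $\theta^p=(x^p,0,0)$.

If $\nabla_yV_p=0$, then $y=0$ and $Q_p(x)=0$. If $\nabla_wV_p=Dw+4\|w\|^2w=0$, then $w=0$. Thus

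$$(\nabla_yV_p,\nabla_wV_p)=0\quad\text{exactly at }\theta^p. \tag{3.12}$$

We next compute the Hessian. Each coordinate $x^p_\sigma$ equals $0$ or $2^{-|\sigma|}$, so

$$\Lambda(x^p+h)=\tfrac12\sum_\sigma d_\sigma h_\sigma^2+O(\|h\|^3).$$

Also $\|Q_p(x^p+h)\|^2=O(\|h\|^2)$, so (3.8) gives

$$G\big(y,\|Q_p(x^p+h)\|^2\big)=\sum_n\mu_ny_n^2+O\big((\|h\|+\|y\|)^3\big).$$

Hence $V_p''(\theta^p)=D$. Lemma 3.7, applied to $f_p=V_p'$, proves (a).

For (b), take

$$f_p=(0,\nabla_yV_p,\nabla_wV_p),\qquad\widetilde V_p=V_p+\|x-x^p\|^4 .$$

Since $f_p$ has no $x$-component, $\langle\widetilde V_p',f_p\rangle=\|f_p\|^2$. By (3.12), this is positive away from $\theta^p$. The Hessian at $\theta^p$ is unchanged, and

$$\widetilde V_p\ge\|x-x^p\|^4+\tfrac12\|y\|^4+\|w\|^4 .$$

The value of $f_p$ at each point is continuous in $p$, so Lemma 3.7 applies again. ∎

**Remark 5.** The proof of Lemma 3.7 shows more. On the classes of Theorems 2 and 3, the number $\langle\theta,u\rangle$ is not given by any Borel function of the complete table $(f(z_i))_{i\ge1}$. Indeed, the set where such a function equals $1$ could serve as $\mathcal C$. Pointwise limits preserve Borel measurability. The failure therefore persists for methods with several successive limits, for instance in time, in a Galerkin dimension and in a regularization parameter.

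The condition on the gain comes from ill-posedness. The following is a sequential form of Bakushinskii's observation [19] that an ill-posed equation cannot be regularized without a bound on the error.

**Theorem 4.** *Assume A1, and suppose that A6 fails. Let $S$ be any nonnegative operator. No procedure converges weakly for all affine $f$ satisfying A3 and A4 with $V''(\theta)=S$, and all deterministic errors satisfying A2.*

**Proof.** Write $S=TDT$ as in (3.11), and let $(e_j)$ be an orthonormal eigenbasis of $D$. Put $L_0e_j=4^{-j}e_j$ and $L=T^{-1}L_0T$. For every $\theta$, the operator $f_\theta(x)=L(x-\theta)$ belongs to the class, with

$$V(x)=\tfrac12\langle S(x-\theta),x-\theta\rangle+\|T(x-\theta)\|^4 .$$

Indeed, for $h=T(x-\theta)\neq0$ we have $\langle V',f_\theta\rangle=\langle Dh,L_0h\rangle+4\|h\|^2\langle h,L_0h\rangle>0$.

Put $\theta^j=2^jT^{-1}e_j$ and $u=T\sum_j2^{-j}e_j$. Then $L\theta^j\to0$ and $\langle\theta^j,u\rangle=1$.

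Suppose that a procedure converges weakly on the class. We choose times $0=s_0<s_1<\cdots$ inductively, and present the procedure with the observations $Lx-b(t)$, where $b(t)=L\theta^j$ on $[s_{j-1},s_j)$.

Assume that $s_{j-1}$ has been chosen. If $b$ stayed equal to $L\theta^j$ from then on, the observations would be those of $f_{\theta^j}$ with the error $b-L\theta^j$. This error vanishes after $s_{j-1}$, so it satisfies A2. We can therefore choose $s_j>s_{j-1}+1$ such that

$$P\big(\langle\hat\theta(s_j),u\rangle>\tfrac12\big)>\tfrac12 . \tag{3.13}$$

Later changes of $b$ do not affect (3.13).

The completed observations are those of $f_0$ with the error $\xi=b$. Since $b(t)\to0$ and $t\,a(t)$ is bounded, A2 holds. The zero of $f_0$ is $0$, so (3.13) contradicts weak convergence. ∎

We can now state the criterion.

**Theorem 5.** *Assume A1, and let $\mathcal S$ be a nonempty set of nonnegative operators on $H$. Consider all pairs $(f,\xi)$ satisfying A2, A3 and A4, for some $V$ with $V''(\theta)\in\mathcal S$. The following are equivalent.*

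1. *Some procedure converges strongly for all these pairs.*
2. *Some procedure converges weakly for all these pairs.*
3. *Every operator in $\mathcal S$ is Fredholm, and $\limsup_{t\to\infty}t\,a(t)=\infty$.*

*When these conditions hold, the procedure can be chosen independently of $\mathcal S$.*

**Proof.** Statement 1 implies statement 2. Theorems 3 and 4 show that 2 implies 3. Theorem 1 shows that 3 implies 1, with a procedure that depends only on $a$. ∎

**Remark 6.** By Theorems 1 and 3(a), under A6 the Fredholm condition is also necessary and sufficient within the class of gradients $f=V'$. It is then a condition on $f'(\theta)$ itself. In both settings, necessity concerns the whole class defined by the Hessian. Further information about $f$ can make a smaller class solvable.

## 4. Asymptotic property

The procedure of Theorem 1 is an exhaustive search, and we make no claim about its speed. In fact A1–A6 guarantee no rate for any procedure. This is the familiar slow convergence of ill-posed linear equations, and we include the short proof.

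**Theorem 6.** *Let $\rho(t)>0$ tend to zero. For every procedure there are an affine $f$ satisfying A3–A5 with $V(x)=\|x-\theta\|^2$, and a deterministic error with $\int_0^\infty\|\xi\|\le1$, such that $\|\hat\theta(t)-\theta\|/\rho(t)$ is not bounded in probability as $t\to\infty$.*

**Proof.** Choose $1\le s_1<s_2<\cdots$ tending to infinity, with $\rho(s_j)\le4^{-j}$. Let $(e_j)$ be an orthonormal basis, and put $Le_j=e_j/s_j$. For signs $\epsilon_j=\pm1$, define

$$\theta=\sum_j\epsilon_j2^{-j}e_j,\qquad f(x)=L(x-\theta),\qquad\xi(t)=-\sum_{j:\,s_j>t}\epsilon_j2^{-j}s_j^{-1}e_j .$$

Then A3–A5 hold, and $\int_0^\infty\|\xi\|\le\sum_j2^{-j}=1$. The observations are

$$f(x)-\xi(t)=Lx-\sum_{j:\,s_j\le t}\epsilon_j2^{-j}s_j^{-1}e_j .$$

Hence the law of $\hat\theta(s_j)$ depends only on $\epsilon_1,\dots,\epsilon_{j-1}$. Choose the signs successively so that $\epsilon_j\langle\hat\theta(s_j),e_j\rangle\le0$ with probability at least $\frac12$. On this event,

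$$\|\hat\theta(s_j)-\theta\|\ge2^{-j}\ge2^j\rho(s_j).$$

This proves the theorem. ∎

The error in Theorem 6 satisfies A2 for every gain satisfying A1. Taking $\rho=\sqrt a$, we see that no procedure makes $(\hat\theta(t)-\theta)/\sqrt{a(t)}$ converge in distribution throughout the class A2–A5. Asymptotic normality, as discussed in [1], therefore requires additional assumptions.
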